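# On the Risk of Weighted $\ell_2$ Regularization: A Short Proof from Eigenvalues Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the model $y=X\beta_\star+\epsilon$ with $p/n\to\gamma\in(1,\infty)$, Wu and Xu computed the limiting prediction risk of the weighted ridge estimator $\hat\beta_\lambda=(X^\top X+\lambda\Sigma_w)^\dagger X^\top y$. Their theorem allows anisotropic features, an anisotropic signal, and negative $\lambda$. We give a short proof of the full theorem. Completing a square shows that the prediction risk is the slope of an *optimal* risk along a line of auxiliary models. One Schur complement identifies this optimal risk, asymptotically, with the harmonic mean of the eigenvalues of a shifted Gram matrix. The risk formula is then the derivative of the scalar Marchenko–Pastur equation. The proof uses no result on sample eigenvectors and no bias–variance decomposition, and it is the same for positive, zero and negative $\lambda$.

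## 1 Introduction

Suppose that we observe $n$ samples from the random design model

$$y=X\beta_\star+\epsilon,\qquad X=W\Sigma_x^{1/2}\in\mathbb R^{n\times p}.$$

The entries of $\sqrt n\,W$ are i.i.d. copies of a variable with mean $0$, variance $1$ and fourth moment $q<\infty$. The noise has i.i.d. centered entries of variance $\sigma^2\ge0$, the signal has second moment $\mathbb E\beta_\star\beta_\star^\top=\Sigma_\beta$, and $W,\epsilon,\beta_\star$ are independent. Given a positive definite $\Sigma_w$, the weighted ridge estimator and its risk on a fresh sample $(\tilde x,\tilde y)$ are

$$\hat\beta_\lambda=(X^\top X+\lambda\Sigma_w)^\dagger X^\top y,\qquad R_n(\lambda)=\mathbb E\big[(\tilde y-\tilde x^\top\hat\beta_\lambda)^2\,\big|\,X\big].$$

As in [WX20], $\hat\beta_0$ means the limit $\lambda\to0$, which is the interpolator of least $\Sigma_w$-norm.

The main theorem of Wu and Xu [WX20, Theorem 1] gives the limit of $R_n(\lambda)$ as $p/n\to\gamma>1$. Its difficulty lies in the bias, a trace of two resolvents separated by $\Sigma_x$ and $\Sigma_\beta$. This trace depends on the eigenvectors of the sample covariance matrix. We avoid it through two observations.

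**The risk is a slope.** For $\lambda>0$, $\hat\beta_\lambda$ would be the best linear estimator if the signal covariance were $\Sigma_w^{-1}$ and the noise variance were $\lambda$. Perturb this fictitious model by $t$ times the true one, to $(\Sigma_w^{-1}+t\Sigma_\beta,\ \lambda+t\sigma^2)$. The risk of $\hat\beta_\lambda$ is affine in $t$, with slope $R_n(\lambda)$. This line lies above the optimal risk and touches it at $t=0$. The algebra remains valid for negative $\lambda$.

**The optimal risk is an eigenvalue statistic.** For each $t$, the optimal risk is asymptotically the reciprocal of an ordinary Stieltjes transform. The Marchenko–Pastur law therefore determines it, and with it the slope of the tangent line.

This leads to the following results.

- **Exact asymptotic risk.** In Section 4 we obtain the theorem of [WX20] under its original spectral assumption and on its whole range of $\lambda$. Four moments suffice in place of twelve.
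- **Classical inputs only.** We cite the Bai–Yin theorem and the Marchenko–Pastur law, both of which concern eigenvalues only. Appendix C shows that the second citation can be replaced by a short computation.
- **Optimal weighting matrix.** In Section 5, a scalar form of the same completed square recovers the optimal penalty found in [WX20].

**Notations:** $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The $i$th row of $W$ is $w_i^\top$. We write $\xrightarrow{p}$ for convergence in probability and $o_p(1)$ for a term that tends to $0$ in probability. The Stieltjes transform of a measure $\nu$ is $z\mapsto\int(x-z)^{-1}d\nu(x)$.

## 2 Related Works

**Asymptotics of Ridge Regression.** Dobriban and Wager [DW18] treated isotropic signals. Wu and Xu [WX20] take the variance term from earlier work. For the bias they apply a leave-one-out argument to a squared resolvent, following [LP11]. They then invoke the deterministic equivalent of Rubio and Mestre [RM11], extend it from complex to real arguments, differentiate it, and remove an invertibility assumption. Richards, Mourtada and Rosasco [RMR21] obtained the formula independently when $\Sigma_\beta$ is a function of $\Sigma_x$, using the eigenvector results of [LP11]. Hastie et al. [HMRT22] proved a quantitative version from the anisotropic local law [KY17].

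**Deterministic Equivalents.** The shortest derivations we know use the calculus of deterministic equivalents [DS21, PKWR22, Bac24]. They start from the asymptotics of $\operatorname{tr}\Theta(X^\top X+\lambda I)^{-1}$ for general test matrices $\Theta$, which is already a theorem about eigenvectors. They then pass from one resolvent to two and evaluate the bias and the variance in turn. The case $\lambda\le0$ takes a further limit or an analytic continuation [PDT24]. Stark and Dörnemann [SD26] recently proved the one- and two-resolvent equivalents from first principles, and gave a counterexample to an averaging lemma used in [RM11]. Our proof needs none of these equivalents. Several of these works also give rates or cover rank-one signals of large norm, which we do not address.

**Origin of the Ingredients.** It is classical that the Bayes risk is concave in the prior and is supported by the risk of a Bayes rule [DeG70]. Passing to the limit in such tangent lines is known as Griffiths' lemma [Gri64]. The link between optimal linear estimation and the Marchenko–Pastur equation appears in [TH99]. For positive penalties, our Lemma 3 is a form of an identity in [LP11] and [DW18, Theorem 2.1]. Perturbation followed by differentiation is also a familiar device in this subject [IL20, CM24]. Closest in spirit is the work of Li, Li and Wang [LLW26], who derive fluctuations of one-resolvent eigenvector statistics from log-determinants with perturbed population covariance. Our contribution is to differentiate the optimal risk itself, which yields the entire prediction risk in one step. We are not aware of an earlier proof along these lines.

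## 3 Setup and Assumptions

Following [WX20], put

$$X_{/w}=X\Sigma_w^{-1/2},\qquad\Sigma_{x/w}=\Sigma_w^{-1/2}\Sigma_x\Sigma_w^{-1/2},\qquad\Sigma_{w\beta}=\Sigma_w^{1/2}\Sigma_\beta\Sigma_w^{1/2}.$$

Let $d_{x/w,i}$ be the eigenvalues of $\Sigma_{x/w}$, and let $d_{w\beta,i}$ be the diagonal entries of $\Sigma_{w\beta}$ in a corresponding orthonormal eigenbasis. The two matrices need not commute.

**Assumption 1.** *The empirical law of the pairs $(d_{x/w,i},d_{w\beta,i})$ converges to the law of a pair $(h,g)$. There are constants $c_l,c_u>0$ with $c_lI\preceq\Sigma_{x/w}\preceq c_uI$ and $\|\Sigma_{w\beta}\|\le c_u$ for all $n$.*

We work in coordinates in which the features are isotropic. With $M=\Sigma_x^{1/2}\Sigma_w^{-1/2}$, define

$$C=MM^\top=\Sigma_x^{1/2}\Sigma_w^{-1}\Sigma_x^{1/2},\qquad B=M\Sigma_{w\beta}M^\top=\Sigma_x^{1/2}\Sigma_\beta\Sigma_x^{1/2}.$$

Then $X_{/w}X_{/w}^\top=WCW^\top$. Since $M^\top M=\Sigma_{x/w}$, we have $c_lI\preceq C\preceq c_uI$ and $\|B\|\le c_u^2$. For continuous $f$ on $[c_l,c_u]$ we also have $M^\top f(C)M=\Sigma_{x/w}f(\Sigma_{x/w})$, so Assumption 1 gives

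$$\tfrac1n\operatorname{tr}f(C)\to\gamma\,\mathbb Ef(h),\qquad\tfrac1n\operatorname{tr}\big(Bf(C)\big)\to\gamma\,\mathbb E[ghf(h)].\tag{3.1}$$

For $L\in\mathbb R^{p\times n}$, a symmetric matrix $A$ and a real number $\tau$, let

$$\mathcal R(L;A,\tau)=\tau+\tfrac1n\operatorname{tr}\big[(I-LW)A(I-LW)^\top+\tau LL^\top\big].$$

This is linear in $(A,\tau)$. An estimator with $\Sigma_x^{1/2}\hat\beta=Ly$ has error $\Sigma_x^{1/2}(\beta_\star-\hat\beta)=(I-LW)\Sigma_x^{1/2}\beta_\star-L\epsilon$, so its prediction risk is $\mathcal R(L;B,\sigma^2)$.

Suppose that $WCW^\top+\lambda I$ is invertible. For $\lambda\ne0$, so is $X^\top X+\lambda\Sigma_w$. The identity $(X^\top X+\lambda\Sigma_w)\Sigma_w^{-1}X^\top=X^\top(WCW^\top+\lambda I)$ then gives $\Sigma_x^{1/2}\hat\beta_\lambda=L_0y$ and

$$R_n(\lambda)=\mathcal R(L_0;B,\sigma^2),\qquad\text{where }L_0=CW^\top(WCW^\top+\lambda I)^{-1}.\tag{3.2}$$

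At $\lambda=0$ the same formula holds by the definition of $\hat\beta_0$.

We use two classical theorems, for $p/n\to\gamma>1$.

**Fact A** (Bai–Yin [BY93]). *The smallest and largest eigenvalues of $WW^\top$ converge in probability to $(\sqrt\gamma-1)^2$ and $(\sqrt\gamma+1)^2$.*

**Fact B** (Marchenko–Pastur [MP67], in the form of [Sil95]). *Let $A_n$ be deterministic positive definite $p\times p$ matrices of bounded norm whose spectral distributions converge to $H$. Then the spectral distribution of $WA_nW^\top$ converges weakly in probability to a nonrandom law $\nu_H$. Its Stieltjes transform $m_H$ satisfies*

$$-z=\frac1{m_H(z)}-\gamma\int\frac{x\,dH(x)}{1+x\,m_H(z)},\qquad\operatorname{Im}z>0.\tag{3.3}$$

## 4 Risk Characterization

**Theorem 1** ([WX20, Theorem 1]). *Let Assumption 1 hold and set $c_0=(\sqrt\gamma-1)^2c_l$. Let $m(z)$ be the Stieltjes transform of the limiting spectral distribution of $X_{/w}X_{/w}^\top$. For every $\lambda>-c_0$, with $m=m(-\lambda)$ and $m'=m'(-\lambda)$,*

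$$R_n(\lambda)\ \xrightarrow{p}\ R(\lambda):=\frac{m'}{m^2}\left(\gamma\,\mathbb E\frac{gh}{(1+hm)^2}+\sigma^2\right).\tag{4.1}$$

*Moreover $m,m'>0$, and*

$$\lambda=\frac1m-\gamma\,\mathbb E\frac h{1+hm},\tag{4.2}$$

$$1=\left(\frac1{m^2}-\gamma\,\mathbb E\frac{h^2}{(1+hm)^2}\right)m'.\tag{4.3}$$

Fix $\lambda>-c_0$. The line of auxiliary models is

$$C_t=C+tB,\qquad\lambda_t=\lambda+t\sigma^2,\qquad K_t=WC_tW^\top+\lambda_tI.$$

Put $\delta=(\lambda+c_0)/3>0$ and $b=\sqrt\gamma+2$. Since $K_0\succeq c_lWW^\top+\lambda I$, Fact A shows that the event

$$\mathcal E=\{\|W\|\le b,\ K_0\succeq2\delta I\}$$

has probability tending to one. From now on, random quantities are considered on $\mathcal E$. There $\|K_t-K_0\|\le(b^2c_u^2+\sigma^2)|t|$, so there are constants $t_0,\Delta>0$ such that

$$\tfrac12c_lI\preceq C_t\preceq2c_uI\quad\text{and}\quad\delta I\preceq K_t\preceq\Delta I\qquad\text{for }|t|\le t_0.\tag{4.4}$$

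The hypothesis $\lambda>-c_0$ enters only through (4.4). The sign of $\lambda_t$ plays no role.

We compare the optimal risk in model $t$ with the harmonic mean of the eigenvalues of $K_t$:

$$\rho_t=\min_L\mathcal R(L;C_t,\lambda_t),\qquad\kappa_t=\Big(\tfrac1n\operatorname{tr}K_t^{-1}\Big)^{-1}\in[\delta,\Delta].$$

In the following lemmas, $t\in[-t_0,t_0]$ is fixed.

**Lemma 2** (tangent line). *Let $\Pi_t=C_t-C_tW^\top K_t^{-1}WC_t$. Then $\rho_t=\lambda_t+\frac1n\operatorname{tr}\Pi_t$, and*

$$\rho_t\le\rho_0+t\,R_n(\lambda).$$

**Lemma 3** (harmonic mean). *We have $\rho_t=\kappa_t+o_p(1)$.*

**Lemma 4** (Fact B at a real point). *We have $m,m'>0$, equations (4.2) and (4.3) hold, and $\kappa_0\xrightarrow{p}1/m$. Furthermore,*

$$\kappa_t=\lambda_t+\tfrac1n\operatorname{tr}\big[\kappa_tC_t(C_t+\kappa_tI)^{-1}\big]+o_p(1).\tag{4.5}$$

These lemmas explain the shape of (4.1). Dropping the error term in (4.5) and differentiating at $t=0$ gives

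$$\dot\kappa=\sigma^2+\tfrac1n\operatorname{tr}\big[\kappa_0^2B(C+\kappa_0I)^{-2}\big]+\dot\kappa\cdot\tfrac1n\operatorname{tr}\big[C^2(C+\kappa_0I)^{-2}\big],$$

whose solution $\dot\kappa$ tends to $R(\lambda)$. Lemma 2, applied with both signs of $t$, traps $R_n(\lambda)$ between two difference quotients, so no error term ever has to be differentiated. The complete proofs are in Appendix A.

## 5 Optimal Weighting Matrix

In [WX20, Section 6], $\Sigma_x$ and $\Sigma_w$ have a common eigenbasis. The diagonal entries of $(\Sigma_x,\Sigma_\beta,\Sigma_w)$ in this basis converge jointly to variables $(s,v,s/r)$ that are bounded and bounded away from zero. Thus $h=r$ and $gh=sv$. Write $R(r,\lambda)$ for the right side of (4.1).

**Corollary 5** ([WX20, Theorem 10]). *For any such $r$, and any $\lambda$ at which (4.2) and (4.3) hold with $m,m'>0$, we have $R(r,\lambda)\ge R(sv,\sigma^2)$. If $r$ is a function of $s$, then $R(r,\lambda)\ge R(s\,\mathbb E[v|s],\sigma^2)$.*

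In other words, the best penalty is the one for which the fictitious model agrees with the true model along the common eigenbasis.

## 6 Conclusion

The asymptotic risk of weighted ridge regression is a directional derivative of the reciprocal Stieltjes transform, and the direction is the true pair of signal covariance and noise variance. This reduces the theorem of Wu and Xu to classical facts about eigenvalues. The argument relies on the bound on $\|\Sigma_{w\beta}\|$ in Assumption 1, which keeps $C+tB$ positive for both signs of $t$. It would be interesting to find an equally short treatment of a fixed signal with $\|\beta_\star\|^2$ of order $n$, a case outside that assumption.

## Appendix A. Proofs omitted in Section 4

### A.1 Proof of Lemma 2

Let $L_t=C_tW^\top K_t^{-1}$. For every $L$, expanding both sides shows that

$$(I-LW)C_t(I-LW)^\top+\lambda_tLL^\top=\Pi_t+(L-L_t)K_t(L-L_t)^\top.$$

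Since $K_t\succ0$, the minimum $\rho_t$ is attained at $L_t$ and equals $\lambda_t+\frac1n\operatorname{tr}\Pi_t$. By the linearity of $\mathcal R$ and (3.2),

$$\rho_t\le\mathcal R(L_0;C_t,\lambda_t)=\mathcal R(L_0;C,\lambda)+t\,\mathcal R(L_0;B,\sigma^2)=\rho_0+tR_n(\lambda).\qquad\square$$

### A.2 Proof of Lemma 3

For a deterministic $p\times p$ matrix $N$,

$$\mathbb E\big|w_i^\top Nw_i-\tfrac1n\operatorname{tr}N\big|^2\le(q+1)\,p\,\|N\|^2/n^2.\tag{A.1}$$

Indeed, we may replace $N$ by its symmetric part, and then the left side equals $n^{-2}\big[(q-1)\sum_jN_{jj}^2+2\sum_{j\ne l}N_{jl}^2\big]$.

Write $G=K_t^{-1}$. Let $W_{(i)}$ be $W$ without its $i$th row, and define $K_{(i)},\Pi_{(i)}$ from $W_{(i)}$ as $K_t,\Pi_t$ are defined from $W$. Let $G_{(i)}$ be $K_{(i)}^{-1}$ with a zero $i$th row and column inserted. Block inversion gives

$$\frac1{G_{ii}}=\lambda_t+w_i^\top\Pi_{(i)}w_i,\qquad G=G_{(i)}+G_{ii}\,u_iu_i^\top,\tag{A.2}$$

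where the vector $u_i$ has $i$th coordinate $1$ and remaining coordinates $-K_{(i)}^{-1}W_{(i)}C_tw_i$.

Since $K_{(i)}$ is a principal submatrix of $K_t$, the event $\mathcal E_i=\{\|W_{(i)}\|\le b,\ K_{(i)}\succeq\delta I\}$ contains $\mathcal E$. On $\mathcal E_i$ we have $\|\Pi_{(i)}\|\le c_1:=2c_u+4c_u^2b^2/\delta$, and on $\mathcal E$ also $\|\Pi_t\|\le c_1$. By (A.2), the difference $\Pi_{(i)}-\Pi_t=C_tW^\top(G-G_{(i)})WC_t$ has rank at most one. Its trace is therefore at most $2c_1$ in absolute value. With Lemma 2 this gives

$$\mathbf 1_{\mathcal E}\Big|\frac1{G_{ii}}-\rho_t\Big|\le\mathbf 1_{\mathcal E_i}\Big|w_i^\top\Pi_{(i)}w_i-\tfrac1n\operatorname{tr}\Pi_{(i)}\Big|+\frac{2c_1}n.$$

Both $\mathcal E_i$ and $\Pi_{(i)}$ depend only on $W_{(i)}$. By (A.1), applied conditionally on $W_{(i)}$, the right side has expectation $O(n^{-1/2})$ uniformly in $i$. As $0<G_{ii}\le1/\delta$, Markov's inequality yields

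$$|\kappa_t-\rho_t|=\Big|\frac{\kappa_t}n\sum_{i=1}^nG_{ii}\Big(\frac1{G_{ii}}-\rho_t\Big)\Big|\le\frac\Delta{\delta n}\sum_{i=1}^n\Big|\frac1{G_{ii}}-\rho_t\Big|=o_p(1).\qquad\square$$

### A.3 Proof of Lemma 4

It suffices to prove (4.5) along a further subsequence of any given subsequence. We may therefore assume that the spectral distribution of $C_t$ converges to a law $H$ on $[c_l/2,2c_u]$.

By (4.4), the limit $\nu_H$ in Fact B is supported in $[\delta-\lambda_t,\Delta-\lambda_t]$, and

$$\frac1{\kappa_t}\ \xrightarrow{p}\ \int\frac{d\nu_H(x)}{x+\lambda_t}=m_H(-\lambda_t)=:\frac1k>0.$$

Let $z\to-\lambda_t$ in (3.3). The denominators $1+xm_H(z)$ converge uniformly to $1+x/k\ge1$, so

$$k=\lambda_t+\gamma\int\frac{kx}{x+k}\,dH(x).\tag{A.3}$$

The integrand is $1$-Lipschitz in $k>0$, and (4.5) follows.

For $t=0$ no subsequence is needed, because $H$ is the law of $h$. Thus $\kappa_0\xrightarrow{p}1/m$ with $m>0$, and (A.3) is (4.2). Also $m'=\int(x+\lambda)^{-2}d\nu_H(x)>0$. Since (4.2) holds for every $\lambda>-c_0$, we may differentiate it in $\lambda$, which gives (4.3). $\square$

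### A.4 Proof of Theorem 1

Only (4.1) remains. Below, $c$ denotes constants independent of $n$ and $t$. On $[-t_0,t_0]\times[\delta,\Delta]$ define the deterministic function

$$\Phi_n(t,k)=k-\lambda_t-\tfrac1n\operatorname{tr}\big[kI-k^2(C_t+kI)^{-1}\big].$$

Equation (4.5) says that $\Phi_n(t,\kappa_t)=o_p(1)$ for each fixed $t$. Since $\|B\|\le c_u^2$ and $\|(C_t+kI)^{-1}\|\le1/\delta$, the second derivatives of $\Phi_n$ are bounded uniformly in $n$. By Lemma 4 and (3.1), with $a=m^2/m'>0$,

$$\partial_k\Phi_n(0,\kappa_0)=1-\tfrac1n\operatorname{tr}\big[C^2(C+\kappa_0I)^{-2}\big]\ \xrightarrow{p}\ 1-\gamma\,\mathbb E\frac{h^2m^2}{(1+hm)^2}=a,$$

$$-\partial_t\Phi_n(0,\kappa_0)=\sigma^2+\tfrac1n\operatorname{tr}\big[\kappa_0^2B(C+\kappa_0I)^{-2}\big]\ \xrightarrow{p}\ \sigma^2+\gamma\,\mathbb E\frac{gh}{(1+hm)^2}=aR(\lambda).$$

The identity $K_t^{-1}-K_0^{-1}=K_t^{-1}(K_0-K_t)K_0^{-1}$ and (4.4) give $|\kappa_t-\kappa_0|\le c|t|$. Apply Taylor's formula to $\Phi_n(t,\kappa_t)-\Phi_n(0,\kappa_0)=o_p(1)$ and divide by $a$:

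$$|\kappa_t-\kappa_0-tR(\lambda)|\le ct^2+o_p(1).$$

Lemmas 2 and 3 now give, for each fixed $t\in[-t_0,t_0]$,

$$tR_n(\lambda)\ \ge\ \rho_t-\rho_0\ \ge\ tR(\lambda)-ct^2-o_p(1).$$

Taking $t=\eta$ and $t=-\eta$ yields $|R_n(\lambda)-R(\lambda)|\le c\eta+o_p(1)$. Since $\eta\in(0,t_0]$ is arbitrary, the theorem is proved. $\square$

## Appendix B. Proofs omitted in Section 5

### B.1 Proof of Corollary 5

Let $u=rm/(1+rm)$. By (4.1) and (4.3), the positive number $R=R(r,\lambda)$ is the unique solution of the linear equation

$$R=\sigma^2+\gamma\,\mathbb E\big[sv(1-u)^2+Ru^2\big].\tag{B.1}$$

The bracket is at least $svR/(sv+R)$, with equality when $u=sv/(sv+R)$. Hence $\psi(R)\le1$, where

$$\psi(x)=\frac{\sigma^2}x+\gamma\,\mathbb E\frac{sv}{sv+x}$$

is strictly decreasing.

Now take $(r,\lambda)=(sv,\sigma^2)$ and let $k=1/m$ for this choice. Then $u=sv/(sv+k)$, and (4.2) reads $\psi(k)=1$. So $k$ solves (B.1), which means $R(sv,\sigma^2)=k$. The first claim follows from $\psi(R)\le\psi(k)$.

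If $r$ is a function of $s$, replacing $v$ by $\mathbb E[v|s]$ leaves $R(r,\lambda)$ unchanged. The second claim therefore follows from the first. $\square$

## Appendix C. Auxiliaries

Nothing in this appendix is needed for the proofs above.

### C.1 Dispensing with Fact B

The equation (4.5) can be read off from (A.2) by the classical resolvent comparison of [Sil95]. Keep the notation of Appendix A.2, and let $\mu=\frac1n\operatorname{tr}G=1/\kappa_t$ and $D=C_t(I+\mu C_t)^{-1}$.

The $i$th column of $G$ is $G_{ii}u_i$, and $C_tW^\top u_i=\Pi_{(i)}w_i$. Hence $C_t-\Pi_t=\sum_iG_{ii}\Pi_{(i)}w_iw_i^\top C_t$. Substituting this into $D-\Pi_t=(C_t-\Pi_t-\mu\Pi_tC_t)(I+\mu C_t)^{-1}$ gives

$$\tfrac1n\operatorname{tr}(D-\Pi_t)=\frac1n\sum_{i=1}^nG_{ii}\Big(w_i^\top D\Pi_{(i)}w_i-\tfrac1n\operatorname{tr}(D\Pi_t)\Big).$$

Define $D_{(i)}$ like $D$, with $\frac1n\operatorname{tr}G_{(i)}$ in place of $\mu$. Since $G-G_{(i)}$ has rank one and bounded norm, $\|D-D_{(i)}\|=O(1/n)$. Replacing $D$ by $D_{(i)}$ and $\Pi_t$ by $\Pi_{(i)}$ thus changes the $i$th summand by $O(1/n)$. Applying (A.1) on $\mathcal E_i$ as before shows that the right side is $o_p(1)$. Together with Lemmas 2 and 3, this is (4.5).

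The existence of the limiting spectral distribution also follows. For $t=0$ and $\lambda>0$, (4.5) becomes

$$1=\lambda\mu+\gamma\,\mathbb E\frac{h\mu}{1+h\mu}+o_p(1).$$

The deterministic function of $\mu$ on the right increases strictly from $0$ to $\infty$, so $\mu$ converges in probability to a constant. The functions $x\mapsto(x+\lambda)^{-1}$, $\lambda>0$, span a dense subspace of the continuous functions on $[0,c_ub^2]$. The spectral distribution of $WCW^\top$ therefore has a nonrandom weak limit in probability. For every $\lambda>-c_0$, (4.4) then gives $\kappa_0\xrightarrow{p}1/m(-\lambda)$, and the limit of (4.5) is (4.2). So Theorem 1 can be proved with Fact A as its only random matrix input.

### C.2 Entry laws that vary with $n$

The moment condition of [WX20] could be read as allowing the law of the entries to vary with $n$, with a uniformly bounded twelfth moment. The proof covers this reading too. The bound (A.1) is uniform, so only Facts A and B need comment.

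Every subsequence has a further subsequence along which the entry laws converge, in the Wasserstein distance of order four, to a fixed law with mean $0$, variance $1$ and finite fourth moment. Couple $W$ optimally, entry by entry and independently, to a matrix $W'$ built from that law. Latała's inequality [Lat05] states that a matrix $N$ with independent centered entries satisfies

$$\mathbb E\|N\|\le c\Big[\max_i\Big(\sum_j\mathbb EN_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EN_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EN_{ij}^4\Big)^{1/4}\Big]$$

with a universal constant $c$. It gives $\mathbb E\|W-W'\|\to0$. By Weyl's inequality, Facts A and B pass from $W'$ to $W$.
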